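# A SHARP TRAINING THRESHOLD FOR BLIND COMPRESSED SENSING UNDER POISSON NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many training signals blind compressed sensing needs, in the worst case, to match a decoder that knows the signal distribution. The model is that of Das and Rajwade: signals of intensity at most $I$ have non-negative $s$-sparse codes in an unknown non-negative dictionary with $k$ columns, and are decoded from $m$ Bernoulli measurements under Poisson noise. We assume that the dimension is polynomial in $m$, that $k$ exceeds $\sqrt{mI}$ by a power of $m$, and that $I\ge1$ is smaller than both $s$ and $m$ by a power of $m$. The answer is $e^{(1+o(1))H}$ for an explicit $H$, which equals $\frac12\sqrt{mI\log(k/\sqrt{mI})}$ when $s\ge\sqrt{mI}$. Above this threshold, an exhaustive search using one extra measurement per training signal attains the Bayes risk up to an exponentially small error. Below it, even noise-free training signals do not suffice. For $s\ge\sqrt{mI}$, they do not improve even the leading constant in the worst-case error of least squares with a known dictionary.

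***Index Terms***— Blind Compressed Sensing, Poisson Noise, Empirical Bayes, Sample Complexity, Multiplicative Update.

## I. INTRODUCTION

Compressed sensing under Poisson noise seeks to estimate a non-negative signal $x\in\mathbb R^n$ from counts $y\sim\mathrm{Poiss}(\Phi x)$. Upper and lower bounds are available when $x$ is sparse in a known basis [2], [3]. In *blind* compressed sensing (BCS) [4], the signal model must itself be learned from measurements of many signals. Das and Rajwade [1] studied Poisson BCS with a fresh Bernoulli matrix for each signal. They hold out $m_2$ measurements per signal and state a mean squared error bound of $\mathcal O(I/\sqrt{m_2})$, provided that the held-out residual passes a test. They do not determine whether the test can be passed, or how many training signals this takes.

The limit of any such method is the Bayes decoder, which knows both the dictionary and the distribution of the codes. We ask how many signals are needed to reach that limit. Existing lower bounds for dictionary learning [5] concern the error in the dictionary. For directly observed Poisson vectors with an arbitrary bounded prior, the empirical Bayes bound of [6, Theorem 2] requires a sample size at least exponential in the dimension. Recent work on empirical Bayes regression [7] learns a scalar prior shared by all coordinates. *Here we find the threshold for arbitrary code distributions, with its exact exponent, in the parameter range (2) below.* At fixed intensity it is at most $\exp(\mathcal O(\sqrt{m\log m}))$.

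Several of our ideas come from earlier work.

- The principle that a sample of size $e^{\text{information}}$ can replace a prior underlies channel resolvability [8] and importance sampling [9].
- Training against independent noisy measurements appears in [1], [10], [11].
- Our hard instances use sparse superposition codes [12]. All-or-nothing behaviour in the number of measurements was established for sparse regression in [13].
- The constant in Theorem 2 corresponds to the Gaussian minimax risk over an $\ell_1$ ball [14].
- We use Maurey's sampling argument [15], the Soft-Bayes update [16], and the chain-rule method of [17].

The main new step is a sharp bound on the information carried by Bernoulli–Poisson measurements, uniform over all non-negative dictionaries.

## II. THEORY

Let $\Delta=\{x\in\mathbb R^n:x\succeq0,\ \|x\|_1\le I\}$. A dictionary is a non-negative $n\times k$ matrix $A$, whose columns we normalize to sum to one. Put $\mathcal X_A=\{A\theta:\theta\succeq0,\ \|\theta\|_1\le I\}$. A signal in $\mathcal X_A$ is *admissible* if $\theta$ can be taken $s$-sparse. Let $\mathcal P$ consist of all distributions supported on the admissible signals of some dictionary.

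A *measurement* of $x$ is a pair $(\phi,y)$, where $\phi$ is uniform on $\{0,1\}^n$ and $y\sim\mathrm{Poiss}(\phi^Tx)$. We write $\epsilon=2\phi-\mathbf 1$. Let $O$ denote $m$ independent measurements of $x$, and $p_x$ its law. Thus our $m$ is the $m_1$ of [1]. For $x\sim P$ and a decoder $f$, define

$$\mathcal R(f,P)=\mathbb E\|f(O)-x\|^2,\qquad \mathrm{mmse}_m(P)=\min_f\mathcal R(f,P),$$

where $\|\cdot\|$ is the $\ell_2$ norm.

A *learner* produces a decoder $\hat f$ from $T$ independent training signals drawn from $P$. It knows $k,s,I$. A *blind* learner sees only measurements of these signals. A *supervised* learner sees the signals themselves and the dictionary. Define

$$\begin{gathered}\ell=\log\frac{k}{\sqrt{mI}},\qquad q=\frac12\sqrt{\frac{mI}{\ell}},\qquad h=\frac Iq,\qquad \bar s=\min(s,q),\\ H=\bar s\Big(\ell+2\log\frac q{\bar s}\Big),\qquad \rho=\bar sh^2=\frac{4I\bar s\ell}{m}.\end{gathered}\tag{1}$$

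For $s\ge q$, we have $H=\frac12\sqrt{mI\ell}$ and $\rho=2I\sqrt{I\ell/m}$. Throughout, $m\to\infty$ and, for some fixed $c_0>0$,

$$I\ge1,\qquad (mI)^{1/2+c_0}\le k\le n\le m^{1/c_0},\qquad \bar s\ge Im^{c_0}.\tag{2}$$

Consequently $\ell\asymp\log m$, $H\asymp\bar s\ell$, and every fixed power of $m$ is $e^{o(H)}$. For $s<q$, we have $H\sim s\log(k\sqrt{mI}/s^2)$. All estimates are uniform in $A$, $x$ and $P$.

### II-A. Two Blind Learners

Fix $\delta\in(0,1)$ and put $\gamma=\delta/4$.

The first learner selects a list of $K=\lceil e^{(1+2\gamma)H}\rceil$ vectors. For a list $D=(d_1,\dots,d_K)$ in $\Delta\cap(I/K)\mathbb Z^n$, let

$$f_D(O)=\frac{\sum_jd_j\,p_{d_j}(O)}{\sum_jp_{d_j}(O)},$$

with $f_D=0$ if the denominator vanishes. Training signal $i$ supplies $m$ measurements $O_i$ and one held-out measurement $(\phi_i,y_i)$. The learner returns the $f_D$ that minimizes

$$\frac1T\sum_{i=1}^T\Big\{\|f_D(O_i)\|^2-4y_i\,\epsilon_i^Tf_D(O_i)\Big\}.\tag{3}$$

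The second learner uses a damped multiplicative update and holds nothing out. For a small constant $\eta>0$, let $\mathcal N$ be the set of pairs $\alpha=(z,b)$ with $z\in\Delta\cap\eta h\mathbb Z^n$ and $b\in\{1/m,2/m,\dots,\lceil mI\rceil/m\}$. Let $p_\alpha$ be the law of $m$ measurements with Poisson mean $\phi^Tz+b$. For weights $w$ on $\mathcal N$, put $p_w=\sum_\alpha w_\alpha p_\alpha$.

> **Algorithm 1** Blind learning by multiplicative updates
>
> 1. Let $w^{(1)}$ be uniform on $\mathcal N$. Set $\beta=e^{-(1+3\gamma)H}$ and $m'=\lfloor(1-\delta)m\rfloor$.
> 2. For $i=1,\dots,T$, set $w^{(i+1)}_\alpha=w^{(i)}_\alpha\big(1-\beta+\beta\,p_\alpha(O_i)/p_{w^{(i)}}(O_i)\big)$.
> 3. Set $\hat w=\frac12w^{(1)}+\frac1{2T}\sum_{i=1}^Tw^{(i)}$.
> 4. For a new signal, let $\hat f_j$ be the posterior mean of $z$ under the prior $\hat w$, given the first $j$ measurements. Return the average of $\hat f_j$ over $m'\le j<m$.

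### II-B. Performance Bounds

Our main theorem locates the threshold.

**Theorem 1.** *Assume (2). There is $c=c(\delta,c_0)>0$ such that the following hold for large $m$.*

*(a) If $T\ge e^{(1+\delta)H}$, the blind learner (3) satisfies, for every $P\in\mathcal P$,*
$$\mathbb E\,\mathcal R(\hat f,P)\le\mathrm{mmse}_m(P)+e^{-cH}.$$

*(b) If $T\le e^{(1-\delta)H}$, then for every learner, even a supervised one, there is $P\in\mathcal P$ with*
$$\mathrm{mmse}_m(P)\le e^{-cH}\qquad\text{and}\qquad\mathbb E\,\mathcal R(\hat f,P)\ge c\rho.$$

For $s\ge q$, the transition is all-or-nothing.

**Theorem 2.** *Assume (2) and $s\ge q$. Then $c\rho$ in Theorem 1(b) can be replaced by $(1-\delta)\rho$. On the other hand, with $A$ known and no training, any $\hat x\in\arg\min_{z\in\mathcal X_A}\|y-\Phi z\|$ satisfies*
$$\sup_{x\in\mathcal X_A}\mathbb E\|\hat x-x\|^2\le(1+o(1))\rho.$$

The search in (3) can be avoided at the price of a weaker guarantee.

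**Theorem 3.** *Assume (2), $s\ge q$, and that $I$ is fixed. Let $\eta=\eta(\delta,I)$ be small enough and let $T\ge e^{(1+\delta)H}$. For large $m$, Algorithm 1 uses $T^{C}$ arithmetic operations, where $C=C(\delta,I,c_0)$, and satisfies, for every $P\in\mathcal P$,*
$$\mathbb E\,\mathcal R(\hat f,P)\le\mathrm{mmse}_{m'}(P)+\delta\rho.$$

The upper bounds in Theorems 1 and 3 rest on two lemmas, both under (2).

**Lemma 1.** *Let $A$ be non-negative, with at most $k$ columns, each summing to one. There are finitely many vectors $w$ with $\|w\|_1\le2$, and lengths $L(w)$ with $\sum_we^{-L(w)}\le1$, with the following property. For every convex combination $v$ of at most $s$ columns, some $w$ satisfies*
$$L(w)+\frac{mI}4\|v-w\|^2\le(1+o(1))H\qquad\text{and}\qquad\|v-w\|\le\|v\|.$$

**Lemma 2.** *For every dictionary there is a law $Q$ such that, for large $m$ and every admissible $x$,*
$$\mathbb P_x\big(p_x(O)>e^{(1+\gamma)H}Q(O)\big)\le e^{-\gamma^2H/5}.$$

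**Remarks about the bounds:** Take $s\ge q$ and $m_2\asymp m$, so that the conditional bound of [1] reads $\mathcal O(I/\sqrt m)$. We have $\rho=2\sqrt{I\ell}\cdot I/\sqrt m$. Below the threshold, therefore, no learner can guarantee that accuracy on a fresh signal, even among distributions with exponentially small Bayes risk. Above the threshold, one held-out measurement suffices to attain it whenever the Bayes decoder does, with no stopping condition.

For $s=k=n$, the class $\mathcal P$ contains every distribution on $\Delta$. Theorem 1(a) then uses no signal structure beyond non-negativity and the intensity bound.

## III. PROOFS

We use three elementary facts.

First, a sum $S=\epsilon^Tv$ with $\sigma=\|v\|$ satisfies $\mathbb E|S|^j=\mathcal O(\sigma^j)$ for fixed $j$, and

$$\mathbb P(|S|>a)\le2e^{-a^2/2\sigma^2},\qquad \mathbb Ee^{\lambda S^2}\le(1-2\lambda\sigma^2)^{-1/2}\quad(0\le2\lambda\sigma^2<1).\tag{4}$$

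Second, suppose that $K$ equally likely laws $p_j$ satisfy $p_j(p_j>\Lambda Q)\le a$ for some law $Q$. A decision region $B_j$ then has $p_j(B_j)\le a+\Lambda Q(B_j)$. Averaging over $j$ shows that, for every rule,

$$\mathbb P(\text{correct guess})\le a+\Lambda/K.\tag{5}$$

Third, let $p_\nu$ be the law of $m$ measurements with Poisson mean $\nu(\phi)>0$. For fixed $t\in(0,1]$, summing the Poisson series gives

$$\mathbb E_x(p_x/p_\nu)^t=\big(\mathbb E_\phi\, e^{g(\phi^Tx,\,\nu(\phi))}\big)^m,\qquad g(\mu,\nu)=\mu^{1+t}\nu^{-t}-(1+t)\mu+t\nu.\tag{6}$$

The inequality $z^t\le1+t(z-1)$ and Taylor's theorem give

$$0\le g\le t\frac{(\mu-\nu)^2}\nu,\qquad g=\Big(\frac{t(1+t)}2+o(1)\Big)\frac{(\mu-\nu)^2}\nu\quad\text{as }\frac\mu\nu\to1.\tag{7}$$

The function $g$ is convex and homogeneous, hence subadditive. Therefore

$$g(\mu+a,\nu+a+b)\le g(\mu,\nu)+tb\qquad(a,b\ge0).\tag{8}$$

### III-A. Proof of Lemma 1

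Let $M=\lceil\sqrt{mI}\rceil$.

**Case $s<q$.** Round the coefficients of $v$, independently and without bias, to adjacent multiples of $1/M$. The columns have $\ell_2$ norm at most one, so some outcome $w$ has $\|v-w\|^2\le s/M^2$. Over all $v$, the number of possible outcomes is at most

$$\binom ks\binom{M+2s}s\le e^{H+\mathcal O(s\log\ell)}.$$

Equal lengths give the first inequality.

**Case $s\ge q$.** Let $N$ be the set of rows of $A$ containing an entry larger than $\ell^{-2}$. Since the columns are non-negative and sum to one,

$$|N|\le k\ell^2,\qquad \|a_{N^c}\|^2\le\ell^{-2}\quad\text{for every column }a.\tag{9}$$

On $N^c$, average $\lceil q/\ell\rceil$ columns sampled according to the coefficients of $v$. By (9), some outcome has squared error at most $1/(q\ell)$. There are $e^{\mathcal O(q)}$ possible outcomes.

On $N$, set $w_j=\lfloor Mv_j\rfloor/M$ if $v_j>1/q$, and $w_j=0$ otherwise. Suppose that $d$ entries are retained and that their total mass in $v$ is $\omega$. Then $d\le\omega q$, and the squared error on $N$ is at most $(1-\omega)/q+d/M^2$. For given $d\le q$, the logarithm of the number of possibilities is at most

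$$\log\Big[\binom{|N|}d\binom Md\Big]\le d\ell+2d\log\frac{e\ell M}d\le d\ell+\mathcal O(q\log\ell).$$

We may therefore take $L(w)=d\ell+\mathcal O(q\log\ell)$. Since $mI/4=q^2\ell$,

$$L(w)+\frac{mI}4\|v-w\|^2\le\omega q\ell+(1-\omega)q\ell+\mathcal O(q\log\ell)=(1+o(1))H.$$

In both cases $\|w\|_1\le2$. Finally, add $\log2$ to all lengths and include the vector $0$ with length $\log2$. Using $0$ whenever $\|v-w\|>\|v\|$ gives both inequalities. ∎

### III-B. Proof of Lemma 2

Put $t=\gamma/2$ and $r=\bar s/\ell^2$. By (2), $I/r\to0$ and $e^{-\sqrt r/4}=o(1/m)$.

**Removing large entries.** Remove the entries of $x$ in decreasing order. Stop when the remaining mass $b$ is at most $1/m$, or when every remaining entry is at most $b/r$. Each removal multiplies the mass by at most $1-1/r$. The removed set $F$ therefore has at most $r\log(mI)+1$ elements.

If $b>1/m$, write $x=x_F+bv$, so that $\|v\|^2\le1/r$. Set the rows $F$ of $A$ to zero, delete zero columns, and renormalize. Lemma 1, applied to this matrix and to $v$, supplies a vector $w$. Define

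$$\nu(\phi)=\phi^Tx_F+\frac b2\max\{1+\epsilon^Tw,\tfrac12\}.\tag{10}$$

If $b\le1/m$, use (10) with $w=0$ and with $2/m$ in place of $b$. In that case (7) and (8) give $g(\phi^Tx,\nu)\le1/m$, so (6) is at most $e$.

**Comparing the laws.** Suppose $b>1/m$. Let $U=\epsilon^Tv$ and $V=\epsilon^T(v-w)$, both of variance at most $1/r$. By (8),

$$g(\phi^Tx,\nu)\le G:=g\Big(\frac b2(1+U),\ \frac b2\max\{1+U-V,\tfrac12\}\Big).$$

On the event $|U|,|V|\le r^{-1/4}$, (7) gives $G\le(t(1+t)/4+o(1))IV^2$.

The complementary event has probability at most $4e^{-\sqrt r/2}$. By (7), we always have $G\le I(2|U|+|V|)^2$, so $\mathbb Ee^{2G}=\mathcal O(1)$ by (4). By Cauchy–Schwarz, the complement contributes $o(1/m)$ to $\mathbb Ee^G$. Hence (4) and (6) give

$$\log\mathbb E_x(p_x/p_\nu)^t\le\big(t(1+t)+o(1)\big)\frac{mI}4\|v-w\|^2+o(1).$$

**Constructing $Q$.** In (10), round $b$ and the entries of $x_F$ upward to multiples of $1/(mn)$. This increases $\nu$ by at most $3/m$. By (8), it multiplies (6) by at most $e^3$.

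There are $e^{\mathcal O(r\ell^2)}=e^{o(H)}$ choices of $F$ and of the rounded values. Let $Q$ be the mixture of the laws $p_\nu$ that picks one of these choices uniformly, and then picks $w$ with probability proportional to $e^{-L(w)}$. Then $Q\ge e^{-L(w)-o(H)}p_\nu$. By Lemma 1,

$$\mathbb E_x(p_x/Q)^t\le e^{t(1+t)H+o(H)}.$$

Markov's inequality bounds the required probability by $e^{-\gamma^2H/4+o(H)}$. ∎

### III-C. Proof of Theorem 1(a)

Let $\bar x$ be $x$ rounded down to $(I/K)\mathbb Z^n$, and let $\bar P$ be its law. Then $\|x-\bar x\|_1\le nI/K$. The measurements of $x$ and $\bar x$ can be coupled to agree except with probability $mnI/K$. Since $\Delta$ has squared diameter at most $2I^2$, replacing $P$ by $\bar P$ changes the risk of any $\Delta$-valued decoder by at most $e^{-H}$.

**A good list exists.** Draw $x_0,\dots,x_K$ independently from $P$. Pick a uniform index $J$, and let $O$ be measurements of $\bar x_J$. Let $\pi_j$ be the posterior probability of $J=j$, given $O$ and all $K+1$ signals. Then $\mathbb E\pi_J$ is the success probability of guessing $J$ by a draw from $\pi$. Lemma 2, (5) and the coupling give

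$$\mathbb E\pi_J\le e^{-\gamma^2H/5}+e^{-\gamma H}+e^{-H}.$$

The posterior mean $f^+=\sum_j\pi_j\bar x_j$ has risk at most $\mathrm{mmse}_m(\bar P)$, because it conditions on more than $O$. Let $D$ be the rounded list with entry $J$ deleted. It is independent of $(\bar x_J,O)$, and

$$f^+-\bar x_J=(1-\pi_J)\big(f_D(O)-\bar x_J\big).$$

Since $1-(1-\pi_J)^2\le2\pi_J$, it follows that

$$\mathbb E\,\mathcal R(f_D,\bar P)\le\mathrm{mmse}_m(\bar P)+4I^2\,\mathbb E\pi_J.$$

Thus some list has excess risk at most $e^{-\gamma^2H/6}$ under $P$.

**The learner finds a good list.** A fresh measurement satisfies $\mathbb E[2y\epsilon\mid x]=x$. Each summand of (3) therefore has mean $\mathcal R(f_D,P)-\mathbb E\|x\|^2$. Its absolute value is at most $I^2+4Iy_i$, so its sub-exponential norm is $\mathcal O(I^2)$.

There are at most $(K+1)^{nK}$ lists. By Bernstein's inequality and a union bound, the expected maximal deviation of (3) from its mean is

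$$\mathcal O\Big(I^2\sqrt{nK\log(K+1)/T}\Big)\le e^{-\gamma H+o(H)}.$$

The minimizer of (3) loses at most twice this amount against the best list. ∎

### III-D. Lower Bounds in Theorems 1 and 2

Among the first $\lfloor k/2\rfloor$ coordinates, form $S=\lfloor\bar s\rfloor-1$ disjoint blocks of size $B=\lfloor k/(2\bar s)\rfloor\ge e^\ell$. The dictionary consists of the first $k-1$ coordinate vectors and a background column, uniform on coordinates $\lfloor k/2\rfloor+1,\dots,k$.

Every signal below has one spike of height at most $I/\bar s$ in each block. The background brings its intensity to exactly $I$. Such a signal is admissible, and $\|x\|^2\le I^2/\bar s$.

Fix $u\in(0,1)$. Call a spike *hidden* if its height is $a=uh$ and its position is uniform in its block, independently of all other spikes.

**Lemma 3.** *Given $O$ and all other spikes, every estimator has mean squared error at least $(1-o(1))a^2$ on the block of a hidden spike.*

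*Proof.* Let $x^-$ be the signal without this spike, and put $\nu=\phi^Tx^-+a/2$. The true Poisson mean is $\nu\pm a/2$, so always $g\le a\le1$. By (4), $|\nu-I/2|\le I\bar s^{-1/4}$ except with probability $o(1/m)$. Since $ma^2/(4I)=u^2\ell$, (6) and (7) give

$$\log\mathbb E_x(p_x/p_\nu)^t\le(1+o(1))\,t(1+t)u^2\ell.$$

Choose $t$ with $(1+t)u<1$. Then $\mathbb P_x(p_x>e^{u\ell}p_\nu)\to0$. By (5), the position is guessed correctly with probability at most $o(1)+e^{u\ell}/B=o(1)$. Its posterior $\pi$ thus has $\mathbb E\max_j\pi_j=o(1)$. The posterior variance on the block is $a^2(1-\sum_j\pi_j^2)\ge a^2(1-\max_j\pi_j)$. ∎

Now let $P$ be uniform on a random list of $K'$ signals. Each entry has $d$ hidden spikes, drawn independently across entries, and its other spikes are deterministic.

If $T=o(K')$, the test index is absent from the training indices with probability $1-o(1)$. On this event, given the indices, its hidden spikes are independent of the training data. By Lemma 3, the risk of any supervised learner, averaged over lists, is at least

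$$(1-o(1))\,d\,u^2h^2.\tag{11}$$

It suffices to show that a decoder knowing the list identifies the test entry with average error probability $e^{-\Omega(H)}$. Indeed, Markov's inequality then gives $\mathrm{mmse}_m(P)\le e^{-cH}$ outside a set of lists of probability $e^{-cH}$. After the learner's output is projected onto $\Delta$, those lists contribute at most $2I^2e^{-cH}$ to its average risk. Some remaining list therefore satisfies (11).

**Case 1: $H\le(1+\delta)\bar s\ell$.** This includes $s\ge q$. Choose $u$ with $u^6>1-\delta^2$, make all $S$ spikes hidden, and take $K'=\lceil e^{u^6\bar s\ell}\rceil$. Then $T=o(K')$, and (11) exceeds $(1-\delta)\rho$.

For the test signal, define the scores $Z_j=q^{-1}\sum_{i=1}^m(y_i-I/2)\epsilon_{ij}$. We claim that for $|\lambda|\le1$ and any set $J$ of at most $S$ coordinates,

$$\log\mathbb E_x\exp\Big(\lambda\sum_{j\in J}Z_j\Big)\le\ell\sum_{j\in J}\Big(\frac{2\lambda x_j}h+\lambda^2\Big)+o(\bar s\ell).\tag{12}$$

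To prove this, put $W=\epsilon^Tx/I$, $V=(\lambda/q)\sum_{j\in J}\epsilon_j$ and $\chi(z)=e^z-1-z$. The expectation in (12) equals $(\mathbb Ee^X)^m$, where

$$X=\frac I2\big[WV+(1+W)\chi(V)\big].$$

Both $W$ and $V$ lie in $[-1,1]$ and have variance at most $1/\bar s$. Also $|X|\le I(|WV|+V^2)$. By (4) and Cauchy–Schwarz,

$$\mathbb EX^2e^{|X|}=\mathcal O(I^2\,\mathbb EV^2/\bar s)=o(I\,\mathbb EV^2),\qquad \mathbb E(1+W)\chi(V)=(\tfrac12+o(1))\mathbb EV^2.$$

Hence $\mathbb Ee^X\le1+\frac I2\mathbb EWV+(\frac14+o(1))I\,\mathbb EV^2$. Substituting $mI=4q^2\ell$ gives (12).

Flag coordinate $j$ if $Z_j>2u^2\ell$. Accept a list entry if at least $uS$ of its spike positions are flagged.

If the true entry is rejected, more than $(1-u)S$ of its positions are unflagged. Apply (12) with $\lambda=-(u-u^2)$ and take a union bound over $2^S$ sets. The probability of rejection is at most

$$\exp\{-(1-u)(u-u^2)^2\,\bar s\ell+o(\bar s\ell)\}.$$

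If another entry is accepted, then it shares the true position in some $j_1$ blocks and occupies a flagged zero of $x$ in some $j_2$ other blocks, with $j_1+j_2\ge uS$. For fixed sets of blocks, (12) with $\lambda=u^2$ bounds this probability by $B^{-j_1}e^{-j_2u^4\ell+o(\bar s\ell)}$. There are at most $3^S$ choices of sets. So a given false entry is accepted with probability at most $e^{-u^5\bar s\ell+o(\bar s\ell)}$. A union bound over the $K'$ entries gives total error probability $e^{-\Omega(H)}$.

**Case 2: $H>(1+\delta)\bar s\ell$.** Now $\bar s=s$ and $q/s>e^{\delta\ell/2}$. Take $u=1/2$ and $d=\lfloor\delta s/4\rfloor$, so that (11) is $(1-o(1))\delta\rho/16$.

In the other $S-d$ blocks, allow any position and any height in $\{h\ell,2h\ell,\dots,\Gamma h\ell\}$, where $\Gamma=\lfloor q/(s\ell)\rfloor$. These heights are at most $I/s$, and $s\log(B\Gamma)=(1+o(1))H$. There are thus at least $e^{(1-\delta/4-o(1))H}$ patterns.

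At most $2^s(B\Gamma)^{s/\ell}=e^{o(H)}$ patterns differ from a given one in fewer than $s/\ell$ blocks. Greedy selection therefore yields $K'=\lceil e^{(1-\delta/2)H}\rceil$ patterns, any two of which differ in at least $s/\ell$ blocks. We use one pattern for each entry. Then $T=o(K')$, and distinct entries satisfy

$$sh^2\ell\le\|x-x'\|^2\le2I^2/s=o(I).$$

For one measurement, their Hellinger affinity is

$$\mathbb E\,e^{-(\sqrt{\phi^Tx}-\sqrt{\phi^Tx'})^2/2}\le\mathbb E\,e^{-(\epsilon^T(x-x'))^2/(32I)}\le1-\frac{\|x-x'\|^2}{64I}.$$

The last step uses $e^{-z}\le1-z+z^2/2$ and the fourth moment bound. Maximum likelihood therefore errs with probability at most $K'e^{-s\ell^2/16}\le e^{-H}$.

This proves Theorem 1(b) and the first part of Theorem 2. ∎

### III-E. Upper Bound in Theorem 2

Here $\rho=Ih=qh^2$. Put $e=\hat x-x$, $\zeta=y-\Phi x$, $\bar\zeta=\frac1m\sum_i\zeta_i$ and $\xi=\frac2m\sum_i\zeta_i\epsilon_i$. Optimality over the convex set $\mathcal X_A$ gives

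$$\frac4m\|\Phi e\|^2\le\frac4m\zeta^T\Phi e=\xi^Te+2\bar\zeta\,\mathbf 1^Te.\tag{13}$$

The last term has mean absolute value at most $2I\sqrt{I/m}=o(\rho)$.

Let $\lambda=2\ell/h$. For $\|v\|_1\le\ell$ and $\|v\|\le1$,

$$\log\mathbb E\exp(\lambda\xi^Tv)=m\log\mathbb E\exp\big(\phi^Tx\,\chi(\epsilon^Tv/q)\big)\le(1+o(1))\frac{2\ell}I\,\mathbb E\big[\phi^Tx\,(\epsilon^Tv)^2\big],$$

because the middle exponent is uniformly $\mathcal O(\ell^3/m)$. This bound is at most $3\ell$. For a coordinate vector it is at most $(1+o(1))\ell$.

Take $N$ from (9). Applying the bound to $v=\pm\ell a_{N^c}$ for each column $a$ gives

$$\mathbb E\,\xi_{N^c}^Te_{N^c}\le2I\,\frac{\log(2k)+3\ell}{\lambda\ell}=o(\rho).$$

On $N$, fix $\kappa>0$ and put $\xi_j^+=\max\{\xi_j-(1+\kappa)h,0\}$. Since $z^2\le\exp(z)$ for $z\ge0$, we have $\mathbb E(\xi_j^+)^2\le h^2\exp(-(1+\kappa)\ell)$. Thus $\mathbb E\|\xi^+_N\|^2=o(\rho)$ by (9). Moreover,

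$$\xi_N^Te_N\le(1+\kappa)hI+\|\xi_N^+\|\,\|e\|+(\xi_N^+-\xi_N)^Tx_N,$$

and the last term has mean $o(\rho)$ because $\mathbb E\xi=0$. With $E=(\mathbb E\|e\|^2)^{1/2}$, (13) becomes

$$\frac4m\mathbb E\|\Phi e\|^2\le(1+\kappa+o(1))\rho+o(\sqrt\rho)\,E.\tag{14}$$

We now use [18, Theorem 1.4]. For a matrix $G$ of independent signs with $m$ rows and a bounded set $\mathcal T$, with probability at least $1-\exp(-a^2)$,

$$\sup_{z\in\mathcal T}\big|\|Gz\|-\sqrt m\|z\|\big|\le C\big(w(\mathcal T)+a\sup_{z\in\mathcal T}\|z\|\big).$$

Here $C$ is absolute and $w(\mathcal T)$ is the Gaussian width.

Take the rows of $G$ to be $(1,\epsilon_i^T)$, each multiplied by an independent sign. The vector $z=(\mathbf 1^Te,e)$ satisfies $\|Gz\|=2\|\Phi e\|$. It lies in the $\ell_1$ ball of radius $3I$, whose width is $\mathcal O(I\sqrt{\log n})$. Therefore

$$E\le\Big(\frac4m\mathbb E\|\Phi e\|^2\Big)^{1/2}+\mathcal O\Big(I\sqrt{\frac{\log n}m}\Big).$$

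The last term is $\mathcal O(\sqrt{\rho h})=o(\sqrt\rho)$. With (14), this gives $E^2\le(1+\kappa+o(1))\rho$ for every $\kappa>0$. ∎

### III-F. Proof of Theorem 3

We have $|\mathcal N|\le(n+1)^{q/\eta}\lceil mI\rceil=e^{\mathcal O(H/\eta)}$, which gives the operation count. Write $p_P=\int p_x\,dP(x)$.

**Approximation.** Given $x$, let $z$ be $x$ rounded down to the grid, and put $v=x-z$. Let $b$ be the least multiple of $1/m$ exceeding $\|v\|_1/2$, and set $\alpha(x)=(z,b)$. The Kullback–Leibler divergence between Poisson laws with means $\mu,\nu$ is at most $(\mu-\nu)^2/\nu$. Since $mh=4H$,

$$\mathrm{KL}(p_x\|p_{\alpha(x)})\le m\,\frac{\|v\|^2/4+m^{-2}}b\le2\eta H+1.$$

Hence $Y=\max\{0,\log(p_x/p_{\alpha(x)})\}$ has mean at most $2\eta H+2$.

**Learning the mixture.** The update preserves total weight, so $w_\alpha^{(T+1)}\le1$. Also $\log(1-\beta+\beta z)\ge-2\beta+\frac12\min(1,\beta z)$ for $z\ge0$. Summing along the updates gives, for every $\alpha$,

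$$\frac1T\sum_{i=1}^T\min\Big\{\frac1\beta,\frac{p_\alpha(O_i)}{p_{w^{(i)}}(O_i)}\Big\}\le4+\frac{2\log|\mathcal N|}{\beta T}\le5.$$

Let $w=w^{(i)}$ for a uniform $i\le T$. Since $w^{(i)}$ is independent of $O_i$, we may take expectations and replace $O_i$ by a fresh draw from $p_P$. Now average over $\alpha=\alpha(x)$, $x\sim P$, and change measure so that $O$ is measured from $x$. We obtain

$$\mathbb E\Big[\frac{p_P}{p_x}\min\Big\{\frac1\beta,\frac{p_{\alpha(x)}}{p_w}\Big\}\Big]\le5.$$

With probability $1-o(1)$, the bracket is at most $H$. By Lemma 2 and $\mathbb E[Q/p_P]\le1$, we also have $p_x/p_P\le e^{(1+2\gamma)H}$ with probability $1-o(1)$. When both events hold, $p_P/(\beta p_x)\ge e^{\gamma H}>H$. The minimum is then its second argument, so $\log(p_P/p_w)\le\log H+Y$.

Put $\tilde p=(p_w+p_{w^{(1)}})/2$. On the exceptional event, use

$$\log(p_P/\tilde p)\le\log(2|\mathcal N|)+Y+p_P/p_x,$$

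whose last term has mean at most one. Combining the two bounds and using convexity,

$$\mathbb E\,\mathrm{KL}(p_P\|p_{\hat w})\le\mathbb E\,\mathrm{KL}(p_P\|\tilde p)\le2\eta H+o(H)\le3\eta H.\tag{15}$$

**Decoding.** Let $D_j$ be the divergence between the conditional laws of measurement $j+1$ under $p_P$ and $p_{\hat w}$, given the first $j$. By (15) and the chain rule, $\sum_{j<m}\mathbb ED_j\le3\eta H$.

Under these two conditional laws, $2y\epsilon$ has means $f_j$ and $\hat f_j$, where $f_j$ is the Bayes decoder for $j$ measurements. For a unit vector $v$, the second moment of $2y\epsilon^Tv$ under either law is at most a constant $C_I$. Cauchy–Schwarz and the inequality $\sum(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$ then give $\|f_j-\hat f_j\|^2\le4C_ID_j$.

The risk of $\hat f_j$ is $\mathrm{mmse}_j(P)+\mathbb E\|f_j-\hat f_j\|^2$. Averaging over $m'\le j<m$ and using convexity,

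$$\mathbb E\,\mathcal R(\hat f,P)\le\mathrm{mmse}_{m'}(P)+\frac{12C_I\eta H}{\delta m}.$$

Since $H/m=\rho/(4I)$, the choice $\eta\le\delta^2I/(3C_I)$ completes the proof. ∎

## IV. CONCLUSION

Under (2), matching the Bayes decoder in Poisson BCS takes $e^{(1+o(1))H}$ training signals in the worst case. The exponent is the same for noise-free training signals and for $m+1$ noisy measurements of each. The results are asymptotic and worst-case, and particular code distributions may be much easier to learn. They do not cover sparsity at or below the intensity. We also do not know whether the exponentially small excess risk of Theorem 1(a) can be reached in time polynomial in $T$.
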